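\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bm}{\boldsymbol}
\newcommand{\Rbb}{\mathbb R}
\newcommand{\Ocal}{\mathcal O}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Kcal}{\mathcal K}
\newcommand{\Afr}{\mathfrak A}
\newcommand{\tp}{\intercal}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Universal samplets for the calculus of kernel matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that any set of $N$ scattered points with algebraically bounded
separation carries one orthonormal samplet basis in which a whole calculus of
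kernel matrices is sparse. The calculus comprises the kernel matrices of all
classical pseudodifferential operators of order less than $-d$, together with
their sums and products. For elliptic kernels, it also comprises inverses,
powers, holomorphic functions and geometric means, with or without
regularization. The basis depends on the points, but not on the kernels. For
any prescribed $\gamma>0$, the pattern has $\Ocal(N^{1+\gamma})$ entries, the
compression error decays faster than every power of $N$, and the basis and the
compressed matrices are computed in $\Ocal(N^{1+\gamma})$ operations. The
restriction to classical symbols is necessary. For the H\"ormander class
$S^r_{1,0}$, there are data sets on which every kernel independent linear
format of this accuracy needs $N^{2-\gamma}$ coefficients.
\end{abstract}
\maketitle

\section{Introduction}
\emph{Samplets} are orthonormal multiresolution bases on a finite set
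$X\subset\Rbb^d$, see \cite{HM,TW}. They are built from the points alone, and
they make the matrices of all asymptotically smooth kernels sparse on a common
pattern. Harbrecht, Multerer, Schenk and Schwab \cite{HMSS} proposed to
multiply, invert and take functions of kernel matrices on this one pattern.
They infer the compressibility of the results from the calculus of
pseudodifferential operators, and the same reasoning appears in
\cite{HKM,HM25}.

That calculus concerns operators rather than matrices. In \cite{HMSS}, a matrix
product is linked to a composition of operators by a quadrature limit without
a rate. Inverses are treated for a fixed ridge parameter, and selected
inversion on the a priori pattern has expected cost $N^{3/2}$ for $d=2$ and
$N^2$ for $d=3$. The distinction between operators and matrices matters. The
function $\sum_k\kappa(\bm x,\bm x_k)\kappa(\bm x_k,\bm y)$ is in general
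singular at every data site, and polynomial vanishing moments do not compress
it to high order, see Remark~\ref{rem:poly}. This leaves the question whether
any basis that is independent of the kernel supports such an algebra.

In this article, we construct such a basis. For each $\gamma>0$, we add to the
polynomial vanishing moments $\Ocal(N^\gamma)$ further ones, which are
determined by $X$. Every matrix $\bm B$ of the calculus in
Definition~\ref{def:algebra} then satisfies
\[
\|\bm B^\Sigma-\bm B^S\|_F=\Ocal(N^{-M})\quad\text{for all }M>0.
\]
Here, $\bm B^\Sigma$ is $\bm B$ in samplet coordinates and $\bm B^S$ is its
restriction to a fixed pattern with $\Ocal(N^{1+\gamma})$ entries. Thus,
compression is an algebra homomorphism up to errors of infinite order, see
Theorem~\ref{thm:main}. The same basis serves all classical symbols, of all
orders below $-d$ and with variable coefficients. Neither quasi-uniformity nor
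a ridge parameter is required, and all operations have almost linear cost.

Classical symbols and the H\"ormander class $S^r_{1,0}$ are both regarded as
admissible in \cite{HMSS}. We prove that they behave differently on scattered
data. For the H\"ormander class, each single inverse is still data-sparse, but
no linear space of dimension $N^{2-\gamma}$ approximates all of them to
infinite order, see Theorem~\ref{thm:lower}.

The closest rigorous results concern a single operation for local operators.
Sch\"afer, Sullivan and Owhadi \cite{SSO} compute sparse Cholesky factors for
Green's functions of elliptic differential operators on homogeneously
distributed points. Angleitner, Faustmann and Melenk \cite{AFM} show that
inverse interpolation matrices of polyharmonic and related splines of integer
order are close to hierarchical matrices. In these settings, their bounds are
polylogarithmic where ours are $N^\gamma$, but they do not give a linear format
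that is closed under multiplication. Diffusion wavelets \cite{CM} aim at
functions of one given operator and depend on that operator.

The proof has two parts. First, sampling commutes with multiplication by the
coordinates. Hence, commutator estimates in the spirit of Beals \cite{Beals}
pass from operators to matrices on any point set, and they survive inversion.
This bounds the far field rank of each element of the algebra. Second, a
classical symbol has rapidly decreasing coordinates, on which the algebra
depends holomorphically. Hence, a short list of matrices spans the whole
algebra up to small errors. The principle behind this step comes from
parametric differential equations, see \cite{CCS,CD}. We also use nested
cluster bases \cite{Boe}, non-polynomial vanishing moments, cp.\ \cite{BM},
and truncated matrix iterations \cite{ABCR,HKT}.

Section~\ref{sec:setting} defines the algebra, and Section~\ref{sec:samplets}
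constructs samplets for a given list of matrices. Section~\ref{sec:calculus}
contains the rank estimates and the algorithms. The universal basis is obtained
in Section~\ref{sec:universal} and the lower bound in
Section~\ref{sec:lower}. Appendix~\ref{app} lists the standard facts on
pseudodifferential operators that we use.

We write $C\lesssim D$ if $C\le cD$ with a constant that is independent of the
data set, and $C\sim D$ if also $D\lesssim C$. For symmetric matrices, this
refers to their quadratic forms. The spectral norm is $\|\cdot\|$. Cost is
measured in exact arithmetic. A kernel evaluation counts as one operation, and
dense singular value decompositions have their usual cubic cost.

\section{Kernel matrices}\label{sec:setting}
\subsection{Data sets and symbols}
Fix $d\ge1$ and $b>0$, and let $\Omega=[0,1)^d$. We consider all data sets
$X=\{\bm x_1,\dots,\bm x_N\}\subset\Omega$, $N\ge2$, whose separation radius
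satisfies
\[
q_X:=\tfrac12\min_{i\ne j}\|\bm x_i-\bm x_j\|_2\ge N^{-b}.
\]
All objects below are families, indexed by $X$ and possibly by further
parameters, and all bounds are uniform over the family. A family is
\emph{tempered} if its norm is $\Ocal(N^c)$ for some $c$. It is
\emph{negligible} if its norm is $\Ocal(N^{-M})$ for every $M$. Neither notion
distinguishes between the spectral and the Frobenius norm.

Let $\langle\bm\xi\rangle=(1+\|\bm\xi\|_2^2)^{1/2}$. The H\"ormander class
$S^r=S^r_{1,0}$ consists of the functions on $\Rbb^d\times\Rbb^d$ with
$|\partial_{\bm x}^{\bm\alpha}\partial_{\bm\xi}^{\bm\beta}a|
\le C_{\bm\alpha,\bm\beta}\langle\bm\xi\rangle^{r-|\bm\beta|}$. We take
$r=-2\tau$, with $\tau$ in a compact subset of $(d/2,\infty)$. Then, the
operator $\Op(a)$ has the continuous kernel
\[
\kappa_a(\bm x,\bm y)=(2\pi)^{-d}\int_{\Rbb^d}
e^{\mathrm i(\bm x-\bm y)\cdot\bm\xi}a(\bm x,\bm\xi)\,\mathrm d\bm\xi .
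\]
We set $\bm K[a]=[\re\kappa_a(\bm x_i,\bm x_j)]_{i,j}$ and denote its symmetric
part by $\bm K^s[a]$. For a real symmetric kernel, both are the usual kernel
matrix. The Mat\'ern matrix
$\bm K_\tau:=\bm K[\langle\bm\xi\rangle^{-2\tau}]$ satisfies
\begin{equation}\label{eq:matern}
\bm u^*\bm K_\tau\bm u=\|E\bm u\|_{H^{-\tau}}^2
\gtrsim q_X^{2\tau-d}\|\bm u\|_2^2,
\qquad E\bm u:=\sum_{i=1}^Nu_i\delta_{\bm x_i},
\end{equation}
see \cite[Chapter 12]{Wen}.

We call $a\in S^{-2\tau}$ \emph{elliptic} if
$\re a\gtrsim\langle\bm\xi\rangle^{-2\tau}$ for large $\bm\xi$ and
$\bm K^s[a]\gtrsim\bm K_\tau$. The second condition holds whenever $\kappa_a$
is a reproducing kernel of $H^\tau(\Omega)$ for an equivalent norm.

We call $a$ \emph{classical} if
\begin{equation}\label{eq:classical}
a(\bm x,\bm\xi)=\langle\bm\xi\rangle^{-2\tau}
a_0\big(\bm x,\Xi(\bm\xi)\big),\qquad
\Xi(\bm\xi):=(1,\bm\xi)/\langle\bm\xi\rangle,
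\end{equation}
where $a_0\in C^\infty(\Rbb^d\times\Rbb^{d+1})$ is bounded together with all
its derivatives. This is the usual expansion into homogeneous terms, expressed
by radial compactification, cp.\ \cite{Mel}. Every Mat\'ern kernel of finite
smoothness is classical and elliptic.

\subsection{The algebra}
A \emph{positive expression} is obtained from $\bm I$ and from matrices
$\bm K^s[a]$ with elliptic $a$ by a fixed finite formula in the operations
\[
\bm C+\bm C',\qquad\bm C^{-1},\qquad t\bm C.
\]
The \emph{weights} $t>0$ are arbitrary, except that $t$ and $1/t$ have to be
tempered. By \eqref{eq:matern}, a positive expression is symmetric, positive
definite and tempered, and so is its inverse.

If $\bm C_1,\bm C_2$ are positive expressions, the spectrum of
$\bm C_1\bm C_2$ lies in an interval $[\underline c,\overline c]$ with tempered
$\overline c$ and $1/\underline c$. A function $f$ is \emph{admissible} if, for
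such an interval and a fixed $0<\theta\le1$, it is holomorphic and tempered on
\[
\{e^w:\dist(w,[\log\underline c,\log\overline c])<\theta\}.
\]

\begin{definition}\label{def:algebra}
The algebra $\Afr$ is generated, with tempered coefficients, by all kernel
matrices $\bm K[a]$ and all matrices $f(\bm C_1\bm C_2)$ with positive
expressions $\bm C_1,\bm C_2$ and admissible $f$. The algebra $\Afr_{cl}$ is
defined likewise, using classical symbols only.
\end{definition}

For elliptic kernel matrices $\bm K,\bm K'$, the algebra contains
$\bm K^\alpha$ and $(\bm K+\mu\bm I)^\alpha$ for all $\alpha\in\Rbb$ and all
weights $\mu$, as well as $\log\bm K$ and $\exp(\bm K/N)$. It also contains
\[
(\bm K^{-1}+\bm K'^{-1})^{-1},\qquad
\bm K(\bm K^{-1}\bm K')^{1/2},\qquad
\bm K^{-1}(\bm K\bm K')^{1/2}.
\]
These are the posterior covariance under correlated noise, the geometric mean,
and the optimal transport map between two centered Gaussian vectors.

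\section{Samplet matrix compression}\label{sec:samplets}
\subsection{Hierarchical matrices}
We cluster $X$ by half-open dyadic cubes, which have side length $2^{-j}$ on
level $j$. The depth $J$ is the first level on which no cube contains two
points, so that $2^J\lesssim N^b$. Two cubes \emph{touch} if their closures
intersect. We write $3Q$ for the concentric cube with three times the side
length of $Q$, and $\bm P_Q$ for the coordinate projection onto $X\cap Q$.

A \emph{far block} is a pair of cubes on a level $j\le J$ which do not touch,
while their fathers do. Each cube is the row cube of at most $6^d$ far blocks,
and the far blocks cover all but $\Ocal(N)$ matrix entries. An
\emph{$\Hcal$-matrix of rank $r\ge1$} has rank at most $r$ on each far block
and is stored there in factored form.

The \emph{far field rank} of $\bm B$ is the maximal rank of
$\bm P_Q\bm B(\bm I-\bm P_{3Q})$ over all dyadic cubes $Q$. It bounds the rank
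of each far block. Conversely, for $Q$ on a level $j\le J$, this submatrix is
covered by the far blocks whose row cube contains $Q$. Hence, an $\Hcal$-matrix
of rank $r$ has far field rank $\Ocal(rJ)$.

\begin{definition}
A family has \emph{small rank} if, for all $\gamma,M>0$, it is within
$\Ocal(N^{-M})$ of matrices of rank $\Ocal(N^\gamma)$. It is
\emph{hierarchical} if $\bm P_Q\bm B(\bm I-\bm P_{3Q})$ has small rank,
uniformly in the dyadic cube $Q$.
\end{definition}

By the preceding remarks, $\bm B$ is hierarchical iff, for each $\gamma>0$, its
distance from the $\Hcal$-matrices of rank $\lceil N^\gamma\rceil$ is
negligible.

\subsection{Samplets with prescribed moments}
Each basis element constructed below is attached to a cube that contains its
support. The \emph{pattern} consists of the pairs of basis elements whose cubes
touch. If clusters are measured by their cubes, it is contained in the pattern
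of \cite{HMSS} for every admissibility parameter. We write $\boxdot$ for the
matrix product followed by restriction to the pattern.

\begin{proposition}\label{prop:samplets}
Let $\mathcal B$ be a list of real $\Hcal$-matrices of rank $r$, let $L\ge1$,
and set $m=|\mathcal B|rJ+L^d$. There is an orthonormal samplet basis, with
polynomial vanishing moments up to degree $L$, such that
$\bm B^\Sigma=\bm B^S$ for all $\bm B\in\mathcal B$. The pattern has
$\Ocal(NmJ)$ entries.

The construction of the basis, the samplet transform and the product $\boxdot$
cost $N(mJ)^{\Ocal(1)}$ operations. For any $\Hcal$-matrix $\bm B$ of rank
$r'$, the computation of $\bm B^S$ costs $N(mJr')^{\Ocal(1)}$ operations.
\end{proposition}

\begin{proof}
For $\bm B\in\mathcal B$, consider the far blocks of $\bm B$ and $\bm B^\tp$
whose row cube contains $Q$. Let $V_Q\subset\Rbb^{X\cap Q}$ be spanned by the
restrictions of all their columns and of the polynomials of degree at most $L$.
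Then, $\dim V_Q\lesssim m$, and $V_Q$ is contained in the orthogonal sum of the
spaces of the sons of $Q$. The samplets attached to $Q$ are an orthonormal
basis of the orthogonal complement of $V_Q$ in this sum. To the root, we also
attach an orthonormal basis of $V_\Omega$. Since $V_Q=\Rbb^{X\cap Q}$ on level
$J$, this gives an orthonormal basis of $\Rbb^N$. As in \cite{HM}, the
two-scale relations are computed from the leaves upwards, with one dense
factorization of size $\Ocal(m)$ for each of the $\Ocal(NJ)$ nonempty cubes.

Let $\sigma,\sigma'$ be attached to cubes $Q,Q'$ that do not touch, where $Q'$
is not smaller than $Q$. Then, $Q'\cap3Q=\emptyset$. Therefore,
$\bm P_Q\bm B\sigma'$ and $\bm P_Q\bm B^\tp\sigma'$ lie in $V_Q$ and are
orthogonal to $\sigma$. This proves $\bm B^\Sigma=\bm B^S$.

A basis element has $\Ocal(mJ)$ partners in the pattern on its own and on
coarser levels, which bounds the size of the pattern. Each term of a formatted
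product belongs to three pairwise touching cubes. Counting from the finest one
gives $\Ocal(N(mJ)^2)$ terms. Finally, the entries of $\bm B^S$ between
$\sigma'$ and its partners on the same or finer levels are obtained by
evaluating $\bm B\sigma'$ and $\bm B^\tp\sigma'$ on $3Q'$ and applying the
samplet transform there. The sets $3Q'$ have bounded overlap on each level,
which gives the last cost bound.
\end{proof}

\begin{remark}\label{rem:poly}
Polynomial moments alone do not suffice. Let $d=1$, $\kappa(x,y)=e^{-|x-y|}$
and $X=(4h\mathbb Z+\{0,h,2h\})\cap\Omega$. The matrix
$\bm K\bm 1\bm 1^\tp\bm K=\bm g\bm g^\tp$ belongs to $\Afr_{cl}$. The vector
$\bm g$ samples a solution of $g-g''=2\sum_k\delta_{x_k}$. Such a solution is a
combination of $e^{\pm x}$ plus a $4h$-periodic function, whose values at $h$
and $2h$ differ by $h/4+o(h)$. A polynomial of degree $o(N)$ cannot follow this
oscillation on any fixed interval. Hence, the samplets in two distant intervals
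interact with strength $\gtrsim N^{-2}$.
\end{remark}

\section{Discrete calculus}\label{sec:calculus}
In this section, we show that all elements of $\Afr$ are hierarchical and can
be computed in almost linear cost. The symbols need not be classical.

\subsection{Addition and multiplication}
Far field ranks are subadditive. For products, we use nested boxes, as in the
iteration of \cite{BH}.

\begin{lemma}\label{lem:product}
If $\bm B_1,\dots,\bm B_n$ have far field rank at most $r$, then their product
has far field rank at most $n(6n)^dr$.
\end{lemma}

\begin{proof}
Let $n\le2^k<2n$. Subdivide $3Q$ into dyadic cubes which are $k$ levels finer
than $Q$. There are at most $(6n)^d$ of them. Let $Q_i$ consist of $Q$ and $i$
layers of these cubes, so that $Q_n\subset3Q$. Then,
$\bm P_{Q_{i-1}}\bm B_i$ differs from $\bm P_{Q_{i-1}}\bm B_i\bm P_{Q_i}$ by a
matrix of rank at most $(6n)^dr$. After $n$ such replacements in
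$\bm P_Q\bm B_1\cdots\bm B_n(\bm I-\bm P_{3Q})$, the remaining term contains
the factor $\bm P_{Q_n}(\bm I-\bm P_{3Q})=\bm0$.
\end{proof}

Consequently, the tempered hierarchical families form an algebra. It contains
$\bm K[a]$ and $\bm K^s[a]$. Indeed, subdivide the row cube of a far block into
$\sim r$ congruent cubes and interpolate the kernel on each of them with degree
$q$. By (P4) in Appendix~\ref{app}, this gives
\begin{equation}\label{eq:interp}
\text{rank }\Ocal(rq^d)\quad\text{and entrywise error }\Ocal(r^{-q/d}).
\end{equation}

\subsection{Inversion}
Being hierarchical is not enough for inversion, so we introduce a stronger
property. Let $\ad$ denote the commutator with the diagonal matrix of any one
of the $d$ coordinates of the data sites.

\begin{definition}
A symmetric, positive definite family $\bm C$ with tempered $\bm C^{\pm1}$
\emph{separates scales} if there are splittings
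$\bm C=\bm C_\lambda+\bm S_\lambda$ with the following properties, uniformly in
$1\le\lambda\le2^JN$.
\begin{enumerate}
\item[(a)] $\bm C_\lambda$ is symmetric and positive definite,
$\bm C_\lambda^{\pm1}$ are tempered, and
\[
\|\bm C_\lambda^{-1/2}\ad^k(\bm C_\lambda)\bm C_\lambda^{-1/2}\|
\lesssim\lambda^{-k}\quad\text{for each }k\ge1.
\]
\item[(b)] $\bm P_Q\bm S_\lambda$ has small rank, uniformly in all cubes $Q$ of
side length $1/\lambda$.
\end{enumerate}
\end{definition}

As $\ad$ multiplies each entry by a difference of coordinates, (a) implies
\begin{equation}\label{eq:decay}
|(\bm C_\lambda)_{ij}|\lesssim\|\bm C_\lambda\|
(\lambda\|\bm x_i-\bm x_j\|_\infty)^{-k}\quad\text{for each }k.
\end{equation}

\begin{lemma}\label{lem:kernel}
If $a$ is elliptic, then $\bm K^s[a]$ separates scales.
\end{lemma}

\begin{proof}
It suffices to consider $\lambda\ge\lambda_0$ for a constant $\lambda_0$, since
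the splitting for $\lambda_0$ also serves all smaller $\lambda$. Choose
$\phi\in C_0^\infty(\Rbb^d)$ with $0\le\phi\le1$ and $\phi=1$ on the unit ball.
Let $\phi_\lambda$ be the Fourier multiplier $\phi(\bm\xi/\lambda)$, and let
$\psi_\lambda=1-\phi_\lambda$. With $\Kcal=\Op(a)$, set
\begin{align*}
\Kcal_\lambda&:=\psi_\lambda\Kcal\psi_\lambda+\lambda^{-2\tau}\phi_\lambda^2,\\
\mathcal S_\lambda&:=\Kcal-\Kcal_\lambda
=\phi_\lambda\Kcal+\psi_\lambda\Kcal\phi_\lambda-\lambda^{-2\tau}\phi_\lambda^2.
\end{align*}
Write $\|u\|_\lambda=\|(\lambda+\|\bm\xi\|_2)^{-\tau}\hat u\|_{L^2}$. The
function $\psi_\lambda u$ has no frequencies below $\lambda$. Hence, for large
$\lambda_0$, (P1) and (P3) give
\[
\re\langle\Kcal_\lambda u,u\rangle\sim\|u\|_\lambda^2 .
\]

By (P2), the $k$-fold commutator of $\psi_\lambda\Kcal\psi_\lambda$ with a
coordinate is a finite sum of products of three factors. For some $k'\le k$,
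the middle factor has order $-2\tau-k'$. The outer factors are multipliers
which are supported in $\|\bm\xi\|_2\ge\lambda$, and the product of their norms
is $\Ocal(\lambda^{k'-k})$. Apply (P1) to the middle factor as a map from
$H^{-\tau-k'/2}$ to $H^{\tau+k'/2}$. The commutators of
$\lambda^{-2\tau}\phi_\lambda^2$ are multipliers of size
$\Ocal(\lambda^{-2\tau-k})$ supported in $\|\bm\xi\|_2\lesssim\lambda$.
Together, we obtain
\[
|\langle\ad^k(\Kcal_\lambda)u,v\rangle|
\lesssim\lambda^{-k}\|u\|_\lambda\|v\|_\lambda .
\]

Let $\bm C_\lambda$ and $\bm S_\lambda$ be the real symmetric parts of
$E^*\Kcal_\lambda E$ and $E^*\mathcal S_\lambda E$. The map $E$ intertwines the
diagonal matrix of a coordinate with multiplication by that coordinate.
Inserting $u=E\bm u$ and $v=E\bm v$ with real $\bm u,\bm v$ into the last two
estimates thus proves the bound in (a). The inverse of $\bm C_\lambda$ is
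tempered by \eqref{eq:matern}.

Each term of $\mathcal S_\lambda$ contains a factor $\phi_\lambda$. By (P1),
both $\mathcal S_\lambda$ and its adjoint map $H^{-\tau}$ to $H^{\tau+k}$ with
norm $\Ocal(\lambda^k)$. Since $\tau>d/2$, the entries of $\bm S_\lambda$
sample a function whose $k$-th derivatives in $\bm x$ are $\Ocal(\lambda^k)$.
On a cube of side length $1/\lambda$, piecewise polynomial interpolation
therefore yields \eqref{eq:interp} for every $q$. This proves (b).
\end{proof}

\begin{proposition}\label{prop:positive}
Every positive expression separates scales and is hierarchical.
\end{proposition}

\begin{proof}
The identity separates scales, with $\bm S_\lambda=\bm0$. Weights preserve the
property. So do sums, by the Cauchy--Schwarz inequality. For the inverse, we
use the splitting
\[
\bm C^{-1}=\bm C_\lambda^{-1}-\bm C_\lambda^{-1}\bm S_\lambda\bm C^{-1}.
\]
By the Leibniz rule, $\ad^k(\bm C_\lambda^{-1})$ is a linear combination of the
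products
\[
\bm C_\lambda^{-1}\ad^{k_1}(\bm C_\lambda)\bm C_\lambda^{-1}\cdots
\ad^{k_l}(\bm C_\lambda)\bm C_\lambda^{-1},\qquad k_1+\dots+k_l=k.
\]
Hence, $\bm C_\lambda^{-1}$ satisfies (a), and with it \eqref{eq:decay}.

Let $Q$ have side length $1/\lambda$, and let $Q'$ be the concentric cube of
side length $3N^\gamma/\lambda$. Then,
$\bm P_Q\bm C_\lambda^{-1}(\bm I-\bm P_{Q'})$ is negligible. Moreover, $Q'$ is
covered by $\Ocal(N^{d\gamma})$ cubes of side length $1/\lambda$. By (b), the
matrix $\bm P_{Q'}\bm S_\lambda$ is within $\Ocal(N^{-M})$ of rank
$\Ocal(N^{(d+1)\gamma})$. All factors are tempered and $\gamma,M$ are
arbitrary. Thus, $\bm P_Q\bm C_\lambda^{-1}\bm S_\lambda\bm C^{-1}$ has small
rank. The first claim follows from Lemma~\ref{lem:kernel} by induction.

For a dyadic cube $Q$ on level $j\le J$ and $\gamma\le1$, take
$\lambda=2^jN^\gamma$. By \eqref{eq:decay},
$\bm P_Q\bm C_\lambda(\bm I-\bm P_{3Q})$ is negligible. As before,
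$\bm P_Q\bm S_\lambda$ is within $\Ocal(N^{-M})$ of rank
$\Ocal(N^{(d+1)\gamma})$. Finer cubes contain at most one point.
\end{proof}

\subsection{Matrix functions}
We reduce all matrix functions to powers. A \emph{word} is a product of a fixed
number of factors, each of which is a kernel matrix $\bm K[a]$ or a power
\begin{equation}\label{eq:word}
\bm Y^n,\qquad\bm Y=(\bm C+\bm C')^{-1}\bm C',\qquad0\le n\lesssim\log N,
\end{equation}
with positive expressions $\bm C,\bm C'$.

\begin{lemma}\label{lem:words}
Let $\bm B\in\Afr$ and $M>0$. Up to an error $\Ocal(N^{-M})$, the matrix
$\bm B$ is a linear combination of $(\log N)^{\Ocal(1)}$ words with tempered
coefficients. These words contain only symbols that occur in $\bm B$.
\end{lemma}

\begin{proof}
All generators are tempered, so it suffices to treat $f(\bm C_1\bm C_2)$. The
matrix $\bm C_1\bm C_2$ is symmetrized by a tempered similarity with tempered
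inverse. We may hence approximate $f(x)$ for $x\in[\underline c,\overline c]$.

Use Cauchy's formula on the contour whose logarithm has distance $\theta/2$
from $[\log\underline c,\log\overline c]$. For $z$ on the contour, let $t$ be
the power of two with $t\le|z|<2t$, and set
\[
y=\frac t{x+t},\qquad u=\frac{z-x}{x+t}=\Big(1+\frac zt\Big)y-1.
\]
Then, $\theta\lesssim|u|\le2$, and
\[
\frac1{z-x}=\frac{y\bar u}{4t}\sum_{k\ge0}\Big(1-\frac{u\bar u}4\Big)^k .
\]
For any algebraic accuracy, $\Ocal(\log N)$ terms suffice. They form a
polynomial in $y$ with tempered coefficients. Only $\Ocal(\log N)$ values of
$t$ occur. Finally, $y$ corresponds to the matrix
$(\bm C_2+t\bm C_1^{-1})^{-1}t\bm C_1^{-1}$, which has the form
\eqref{eq:word}.
\end{proof}

To compute the coefficients, one first applies composite Gauss quadrature to
Cauchy's formula. This takes $\Ocal(\log^2N)$ evaluations of $f$.

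\begin{theorem}\label{thm:hier}
Every word and every element of $\Afr$ is hierarchical.
\end{theorem}

\begin{proof}
The matrix $\bm Y$ in \eqref{eq:word} is hierarchical by
Proposition~\ref{prop:positive}. With $\bm G=(\bm C+\bm C')^{1/2}$, we have
$\|\bm G\bm Y\bm G^{-1}\|\le1$. Hence, $\bm Y^n$ is tempered. If
$\varepsilon:=\|\bm G(\tilde{\bm Y}-\bm Y)\bm G^{-1}\|\le1/n$, then
\begin{equation}\label{eq:power}
\|\bm G(\tilde{\bm Y}^n-\bm Y^n)\bm G^{-1}\|\le(1+\varepsilon)^n-1
\le2n\varepsilon .
\end{equation}
Applying Lemma~\ref{lem:product} to an $\Hcal$-matrix approximation
$\tilde{\bm Y}$ shows that $\bm Y^n$ is hierarchical. The claim follows for
words, and then for $\Afr$ by Lemma~\ref{lem:words}.
\end{proof}

\subsection{Algorithmic aspects}\label{sec:alg}
The exact product of two $\Hcal$-matrices of rank $r$ costs $\Ocal(N(rJ)^3)$
operations, cp.\ \cite{GH}. To see this for our tree, let $\bm F_j$ collect the
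far blocks of $\bm B$ on level $j$, and let $\bm B^{(j)}$ collect the blocks of
touching cubes on that level. Then,
\[
\bm B\bm B'=\bm B^{(J)}\bm B'^{(J)}
+\sum_{j=1}^J\big(\bm F_j\bm B'^{(j-1)}+\bm B^{(j)}\bm F'_j\big).
\]
The $j$-th term consists of pieces of rank $r$ that couple points at distance
$\Ocal(2^{-j})$. They are found by local matrix-vector products, and each far
block meets $\Ocal(J)$ pieces in total.

Truncation $\mathcal T$ to rank $r$ by blockwise singular value decompositions
is a best approximation in the Frobenius norm. Therefore,
\begin{equation}\label{eq:trunc}
\|\mathcal T\tilde{\bm B}-\bm B\|_F
\le2\|\tilde{\bm B}-\bm B\|_F+\|\mathcal T\bm B-\bm B\|_F .
\end{equation}

Given $r=\lceil N^\gamma\rceil$ and integers $q,n_0$, we evaluate a word as
follows. Kernel matrices are assembled by \eqref{eq:interp}. Sums, products and
entire powers are formed exactly, where Lemma~\ref{lem:product} bounds the
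intermediate ranks of a power. Each result is truncated to rank $r$. An inverse
is computed by $\lceil(2n_0+1)\log_2N\rceil$ steps of the Schulz iteration in
product form,
\begin{equation}\label{eq:schulz}
\bm R_{k+1}=\bm R_k+\bm R_k\bm T_k,\qquad\bm T_{k+1}=\bm T_k^2,
\end{equation}
starting from $\bm R_0=N^{-n_0}\bm I$ and $\bm T_0=\bm I-N^{-n_0}\bm C$.

This procedure is defined for any input, elliptic or not. Its cost is $Nr^3$
times a fixed polynomial in $\log N$, $q$, $n_0$, the exponents, and the length
of the formula.

\begin{proposition}\label{prop:alg}
For every word and all $\gamma,M>0$, there are $q,n_0$ such that the procedure
has error $\Ocal(N^{-M})$.
\end{proposition}

\begin{proof}
Choose $n_0$ such that all matrices to be inverted have their spectrum in
$[N^{-n_0},N^{n_0}/2]$. In the exact iteration, we have
\[
\bm T_k=(\bm I-N^{-n_0}\bm C)^{2^k},\qquad
\bm R_k=(\bm I-\bm T_k)\bm C^{-1},
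\]
and $\|\bm T_k\|\le e^{-N}$ in the last step. These are admissible functions of
$\bm C$, uniformly in $k$, because $|1-N^{-n_0}z|\le1$ on the relevant domain
with $\theta=1/2$. By Theorem~\ref{thm:hier}, the last term in
\eqref{eq:trunc} is negligible for all exact intermediate results.

Let $\varepsilon_k,\varepsilon_k'$ be the Frobenius errors of the computed
$\bm T_k,\bm R_k$. Since $\|\bm T_k\|\le1$, we obtain, up to negligible terms
and as long as $\varepsilon_k\le1$,
\[
\varepsilon_{k+1}\le6\varepsilon_k,\qquad
\varepsilon'_{k+1}\le6\varepsilon'_k+2N^{n_0}\varepsilon_k .
\]
Over $\Ocal(\log N)$ steps, input errors thus grow by a tempered factor. The
same holds for sums, for products and, by \eqref{eq:power}, for powers. These
factors do not depend on $q$. It remains to choose $q$ large in
\eqref{eq:interp}.
\end{proof}

\begin{remark}\label{rem:finite}
For prescribed $\gamma$ and $M$, the proofs in this section use finitely many
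commutators and derivatives. The error bound in Proposition~\ref{prop:alg}
hence requires bounds on only finitely many seminorms of the symbols. Their
number is determined by $\gamma$, $M$, $d$, $b$, the formula, the range of the
orders, and the growth bounds for the weights and exponents.
\end{remark}

\section{Universal samplets}\label{sec:universal}
So far, each element of $\Afr$ has its own far fields. We now show that, for
classical symbols, one short list of matrices provides the far fields of all
elements.

\subsection{Dependence on the symbols}
Enumerate the functions
\[
e^{\mathrm i\bm k\cdot(\bm x,\Xi(\bm\xi))}\quad\text{and}\quad
\mathrm i\,e^{\mathrm i\bm k\cdot(\bm x,\Xi(\bm\xi))},
\qquad\bm k\in\mathbb Z^{2d+1},
\]
as $e_1,e_2,\dots$, in the order of increasing $\|\bm k\|_2$. Multiply $a_0$ in
\eqref{eq:classical} by a cut-off function which equals one on $[-1,1]^{2d+1}$
and is supported in $(-\pi,\pi)^{2d+1}$. Its Fourier series gives
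\begin{equation}\label{eq:expansion}
a=\langle\bm\xi\rangle^{-2\tau}\sum_{i\ge1}c_ie_i
\quad\text{for }\bm x\in\Omega,
\end{equation}
with real coefficients that decrease faster than every power of $i$. The matrix
$\bm K[a]$ only depends on these values of $a$. This is the only place where we
use that the symbols are classical.

The \emph{type} of a word is its formula, including the exponents $n$, with the
symbols and weights left open. We collect the open data in one real sequence
$y=(y_i)_{i\ge1}$. It starts with the numbers $\log t$ for the weights and
$\tau\log N$ for the orders, which are $\Ocal(\log N)$. It continues with the
interleaved coefficients from \eqref{eq:expansion}, which decrease rapidly. We
denote the word by $\bm W(y)$.

\begin{lemma}\label{lem:holo}
Let $\bm W(y)$ be a word with classical symbols. There is an integer $p$ such
that the following holds for large $N$.
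\begin{enumerate}
\item[(i)] $\bm W$ extends to a tempered function on the polydisc
$|z_i-y_i|\le2(i+1)^{-p}$, $i\ge1$. It is holomorphic in each variable and
continuous under coordinatewise convergence.
\item[(ii)] If $s\ge p$ is large, and $z$ is real and finitely supported with
$|z_i-y_i|\le2(i+1)^{-s}$, then $\bm W(z)$ is a word with uniform ellipticity
constants. Any prescribed finite set of seminorms of its symbols is uniformly
bounded, provided that $s$ is large enough.
\end{enumerate}
\end{lemma}

\begin{proof}
We first note that
\begin{equation}\label{eq:order}
\bm K_\sigma\sim\bm K_\tau\quad\text{for }|\sigma-\tau|\le1/\log N.
\end{equation}
Indeed, the two symbols are comparable for $\|\bm\xi\|_2\le N^c$. For large
$c$, the other frequencies contribute less than the lower bound in
\eqref{eq:matern}.

The matrix $\bm V_i(\zeta)=\bm K[\langle\bm\xi\rangle^{-2\zeta}e_i]$ extends
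holomorphically from real $\zeta$ to $\re\zeta>d/2$. The underlying operator is
a Fourier multiplier of modulus $\langle\bm\xi\rangle^{-2\sigma}$,
$\sigma=\re\zeta$, followed by a modulation with frequency $\Ocal(i)$. By
Peetre's inequality, it maps $H^{-\sigma}$ to $H^\sigma$ with norm
$\Ocal(i^\sigma)$. Now, \eqref{eq:matern} and \eqref{eq:order} give
\begin{equation}\label{eq:relative}
\|\bm K_\tau^{-1/2}\bm V_i(\zeta)\bm K_\tau^{-1/2}\|\lesssim i^{\tau+1}
\quad\text{for }|\zeta-\tau|\le1/\log N.
\end{equation}
By the Schwarz lemma, $\bm V_i(\zeta)-\bm V_i(\tau)$ obeys the same bound with
the additional factor $|\zeta-\tau|\log N$. For large $p$, the series for all
kernel matrices thus converge uniformly on the polydisc and are tempered.

Call a complex matrix $\tilde{\bm C}$ \emph{$\rho$-close} to a positive
definite matrix $\bm C$ if
\[
\|\bm C^{-1/2}(\tilde{\bm C}-\bm C)\bm C^{-1/2}\|\le\rho .
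\]
By \eqref{eq:relative} and ellipticity, each elliptic kernel matrix at $z$ is
$\rho$-close to its value at $y$, where
\[
\rho\lesssim2^{-p}\sum_{i\ge1}|c_i|\,i^{\tau+1}
+\sum_{i\ge1}(i+1)^{\tau+1-p}\to0\quad\text{as }p\to\infty .
\]
Sums preserve $\rho$-closeness. For $\rho\le1/2$, inversion increases $\rho$ at
most to $2\rho$, and a change of $\log t$ by at most $\rho$ increases it at
most to $4\rho$. For large $p$, every positive expression in the word therefore
stays $1/2$-close to its value at $y$. With $\bm G=(\bm C+\bm C')^{1/2}$ taken
at $y$, it follows that $\|\bm G\bm Y(z)\bm G^{-1}\|\le3$. Since $3^n$ is
tempered, this proves (i).

For (ii), let $\sigma$ and $c_i'$ be the order parameter and the coefficients
encoded in $z$. The corresponding kernel matrix belongs to the symbol
\[
\langle\bm\xi\rangle^{2\tau-2\sigma}a
+\langle\bm\xi\rangle^{-2\sigma}\sum_{i\ge1}(c_i'-c_i)e_i .
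\]
Each seminorm of $e_i$ grows polynomially in $i$. Hence, any given seminorm of
the second term is small for large $s$. This gives the seminorm bounds and the
first ellipticity condition. The second one follows from $1/2$-closeness and
\eqref{eq:order}.
\end{proof}

\subsection{Sparse interpolation}
We use a variant of the interpolation scheme in \cite{CCS}. Let
$(t_k)_{k\ge0}=(0,1,\frac12,\frac14,\frac34,\frac18,\dots)$ list the dyadic
rationals in $[0,1]$ by denominator. For a finitely supported multi-index
$\beta$, a center $y^0$ and an integer $s$, set
\begin{equation}\label{eq:nodes}
w(\beta)=\prod_{i\ge1}(i+1)^{\beta_i},\qquad
z^\beta=\big(y^0_i+(i+1)^{-s}t_{\beta_i}\big)_{i\ge1}.
\end{equation}
Since $\sum_\beta w(\beta)^{-2}=\prod_{i\ge2}(1-i^{-2})^{-1}=2$, at most $2r^2$
multi-indices satisfy $w(\beta)\le r$.

\begin{lemma}\label{lem:sparse}
In Lemma~\ref{lem:holo}(i), let $\|\bm W\|_F\le H$ on the polydisc. If
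$s\ge p+4$ and $|y_i-y_i^0|\le(i+1)^{-s}$ for all $i$, then there are numbers
$\omega_\beta$ with
\[
\Big\|\bm W(y)-\sum_{w(\beta)\le r}\omega_\beta\bm W(z^\beta)\Big\|_F
\le2Hr^{p+4-s},\qquad\sum_{w(\beta)\le r}|\omega_\beta|\le2r^7 .
\]
\end{lemma}

\begin{proof}
In the variable $\zeta=(i+1)^s(z_i-y_i^0)$, we have holomorphy on the disc of
radius $R=(i+1)^{s-p}$, and we evaluate at a point of $[-1,1]$. The $k$-th term
of the univariate Newton series of a function $F$ is
\[
F[t_0,\dots,t_k]\prod_{j<k}(\zeta-t_j).
\]
By Cauchy's formula for the divided difference and $t_0=0$, its modulus is at
most $2^k(R-1)^{-k}\sup|F|\le(4/R)^k\sup|F|$. The term with index $\beta$ of
the tensorized series is hence bounded by $Hw(\beta)^{p+2-s}$. The series
converges absolutely. It represents $\bm W$ in finitely many variables, and
then in all variables by continuity. Omitting the terms with $w(\beta)>r$ gives
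the error bound.

The nodes $t_0,\dots,t_k$ are at least $1/(2k)$ apart. The $k$-th univariate
term thus combines function values with coefficients of total modulus at most
$2^k(4k)^k/k!\le32^k$. For the term with index $\beta$, this gives
$32^{|\beta|}\le w(\beta)^5\le r^5$, and there are at most $2r^2$ terms.
\end{proof}

\subsection{The samplet matrix algebra}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\gamma>0$. For every data set $X$, there is an orthonormal samplet basis,
which depends only on $X$ and $\gamma$, with the following properties.
\begin{enumerate}
\item[(i)] The pattern has $\Ocal(N^{1+\gamma})$ entries. The construction of
the basis, the samplet transform and the product $\boxdot$ cost
$\Ocal(N^{1+\gamma})$ operations.
\item[(ii)] For all $\bm B,\bm B'\in\Afr_{cl}$ and all $M>0$, there holds
\[
\|\bm B^\Sigma-\bm B^S\|_F\lesssim N^{-M},\qquad
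\|(\bm B\bm B')^\Sigma-\bm B^S\boxdot\bm B'^S\|_F\lesssim N^{-M}.
\]
\item[(iii)] For all $\bm B\in\Afr_{cl}$ and $M>0$, the matrix $\bm B^S$ can be
computed with error $\Ocal(N^{-M})$ in $\Ocal(N^{1+\gamma})$ operations.
\item[(iv)] For a positive expression $\bm C\in\Afr_{cl}$ with classical
symbols, $(\bm C^{-1})^\Sigma$ is obtained from $\bm C^S$, with negligible
error, by $\Ocal(\log N)$ additions and formatted products.
\end{enumerate}
The constants may depend on $d$, $b$, $\gamma$, $M$ and the elements of the
algebra, but not on $X$.
\end{theorem}

\begin{proof}
It suffices to prove the cost bounds with $N^{1+c\gamma}$ for a constant $c$.
Let $r=\lceil N^\gamma\rceil$ and $L=\lceil\log\log(N+1)\rceil$. Consider
\begin{itemize}
\item all types with formula length at most $L$ and exponents at most
$L\log N$;
\item all centers $y^0$ whose first $L$ entries lie in
$L^{-1}\mathbb Z\cap[-L\log N,L\log N]$ and whose other entries vanish;
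\item all positive integers $s,q,n_0\le L$ and all $\beta$ with
$w(\beta)\le r$.
\end{itemize}
There are at most $(\log N)^{\Ocal(L)}\cdot2r^2\lesssim N^{3\gamma}$
combinations. Discard those for which $z^\beta$ encodes an order parameter
$\tau\le d/2$. For each remaining one, apply the procedure from
Subsection~\ref{sec:alg} to $\bm W(z^\beta)$, without testing for ellipticity.
Let $\mathcal B$ be the list of outputs, which are $\Hcal$-matrices of rank
$r$. Take the basis from Proposition~\ref{prop:samplets} for $\mathcal B$ and
$L$. It depends only on $X$ and $\gamma$, and it satisfies (i).

Let $\bm W(y)$ be a word with classical symbols, and let $M>0$.
Lemma~\ref{lem:holo} provides $p$ and a tempered bound $H$. Fix $s\ge p+4$ so
large that $Hr^{p+4-s}\lesssim N^{-M}$. By Lemma~\ref{lem:holo}(ii),
Proposition~\ref{prop:alg} and Remark~\ref{rem:finite}, we can increase $s$ and
fix $q,n_0$ such that the procedure has error $\Ocal(N^{-M-7\gamma})$ at all
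points $z$ of Lemma~\ref{lem:holo}(ii).

As the coefficients decrease rapidly, there is an index $h$, independent of
$X$, with $|y_i|\le(i+1)^{-s}$ for $i>h$. Round the first $h$ entries of $y$ to
$L^{-1}\mathbb Z$ and set the others to zero. Since $L\to\infty$, this gives,
for large $N$, one of the centers $y^0$ above, and
$|y_i-y_i^0|\le(i+1)^{-s}$ holds for all $i$. For large $N$, the type of
$\bm W$ and the integers $s,q,n_0$ have been considered as well.

Hence, $\mathcal B$ contains approximations with error $\Ocal(N^{-M-7\gamma})$
to all matrices $\bm W(z^\beta)$ in Lemma~\ref{lem:sparse}. That lemma shows
\[
\dist\big(\bm W(y),\operatorname{span}\mathcal B\big)\lesssim N^{-M}.
\]
All matrices in this span are supported on the pattern. Bounded values of $N$
only affect the constant. The compression error of every word is therefore
negligible, and Lemma~\ref{lem:words} gives the first estimate in (ii). The
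second one follows by applying the first to $\bm B$, $\bm B'$ and
$\bm B\bm B'$, because these are tempered and restriction to the pattern is an
orthogonal projection for the Frobenius norm.

Statement (iii) follows from Lemma~\ref{lem:words} and
Propositions~\ref{prop:alg} and~\ref{prop:samplets}. For (iv), run
\eqref{eq:schulz} with $\boxdot$. The exact iterates belong to $\Afr_{cl}$,
uniformly in $k$. By (ii), the error recursion in the proof of
Proposition~\ref{prop:alg} applies again.
\end{proof}

\section{The H\"ormander class}\label{sec:lower}
By Theorem~\ref{thm:hier} and Proposition~\ref{prop:samplets}, each element of
$\Afr$ is sparse in some samplet basis. However, a symbol in $S^r_{1,0}$ can be
varied independently on each scale, and inversion multiplies these variations.
This excludes a common basis. Indeed, it excludes every linear format, whatever
the basis and the pattern.

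\begin{theorem}\label{thm:lower}
Let $d\ge1$ and $\gamma>0$. There are $b,M>0$, $\tau>d/2$, a bounded set of
uniformly elliptic symbols in $S^{-2\tau}_{1,0}$ that are independent of
$\bm x$, and data sets with $N\to\infty$, with the following property. For
every linear space $\mathcal V$ of $N\times N$ matrices with
$\dim\mathcal V\le N^{2-\gamma}$, one of these symbols satisfies
\[
\min_{\bm B\in\mathcal V}\|\bm K[a]^{-1}-\bm B\|_F\ge N^{-M}.
\]
\end{theorem}

\begin{proof}
Fix an even number $p=2m$ with $p^\gamma>8$. Let
$\bm G=[|i-i'|^\alpha]_{i,i'=1}^p$ and consider the system
\begin{equation}\label{eq:equil}
(\bm G+h\bm I)\bm v=\eta\bm 1,\qquad\bm 1^\tp\bm v=1,
\end{equation}
for $(\bm v,\eta)$. As $\alpha\to0$, we have $\bm G\to\bm 1\bm 1^\tp-\bm I$. We
can thus fix $0<\alpha<1$ and $h_0>0$ such that, for $0\le h\le h_0$, the
solution is unique and satisfies $v_i\ge1/(2p)$ and $0\le\eta\le1$. By
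uniqueness, $\bm v$ is \emph{even}, that is, $v_i=v_{p+1-i}$.

\emph{Step 1: Data sets.} For a small $\varrho>0$ with
$\varrho^\alpha\le h_0$, set $\varepsilon=2p\varrho\le1/8$. With the first unit
vector $\bm e$ of $\Rbb^d$, let
\[
X=\Big\{\sum_{j=1}^ni_j\varrho^j\bm e:i_j\in\{0,\dots,p-1\}\Big\},
\qquad N=p^n .
\]
Then, $q_X\ge N^{-b}$ for some $b$. If two points first differ in the $j$-th
digit, and do so by $l$, their difference lies in the ball $B_{j,l}$ with
center $l\varrho^j\bm e$ and radius $h_j=\varepsilon\varrho^j$. The doubled
balls, for $j\ge1$ and $0<|l|<p$, are disjoint and avoid the origin.

\emph{Step 2: Kernels.} Let $2\tau=d+\alpha$. A positive multiple of the
corresponding Mat\'ern kernel has the form
\[
\kappa_0(\bm r)=A_1(\|\bm r\|_2^2)-\|\bm r\|_2^\alpha A_2(\|\bm r\|_2^2),
\qquad\bm r=\bm x-\bm y,
\]
with entire functions $A_1,A_2$, where $c_0:=A_1(0)>0$ and $A_2(0)=1$. Let
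$g_{j,l}$, $0<l<p$, be any numbers with $|g_{j,l}-l^\alpha|\le\varepsilon$.
Choose an even, smooth function $\chi$ which equals one on the unit ball and
vanishes outside the doubled ball. Define the even kernel
\[
\kappa(\bm r)=\kappa_0(\bm r)+\sum_{j=1}^n\sum_{0<|l|<p}
\chi\Big(\frac{\bm r-l\varrho^j\bm e}{h_j}\Big)
\big(c_0-\varrho^{j\alpha}g_{j,|l|}-\kappa_0(\bm r)\big).
\]
It equals $c_0-\varrho^{j\alpha}g_{j,|l|}$ on $B_{j,l}$.

As a function of the argument of $\chi$, each summand and each of its
derivatives is $\Ocal(\varepsilon\varrho^{j\alpha})$, with constants
independent of $\varrho$. Hence, for large $k$,
\[
|\hat\kappa(\bm\xi)-\hat\kappa_0(\bm\xi)|
\lesssim\varepsilon^{1-\alpha}\sum_{j\ge1}
h_j^{d+\alpha}\langle h_j\bm\xi\rangle^{-k}
\lesssim\varepsilon^{1-\alpha}\langle\bm\xi\rangle^{-d-\alpha}.
\]
Fix $\varrho$ so small that $\hat\kappa\ge\hat\kappa_0/2$ and
$\varrho^\alpha<c_0$. Each derivative in $\bm\xi$ adds a factor
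$\Ocal(h_j/\varepsilon)$ to the $j$-th term. The symbols $\hat\kappa$ are
therefore bounded in $S^{-2\tau}$ and elliptic, uniformly in $n$ and in the
numbers $g_{j,l}$.

\emph{Step 3: Tensor structure.} Let $\bm G_j=[g_{j,|i-i'|}]_{i,i'=1}^p$ with
$g_{j,0}=0$. The kernel matrix is $\bm K=c_0\bm 1\bm 1^\tp-\bm D_1$, where
$\bm D_{n+1}=0$ and
\[
\bm D_j=\bm I_p\otimes\bm D_{j+1}
+\varrho^{j\alpha}\bm G_j\otimes\bm 1\bm 1^\tp .
\]
Starting from $\eta_{n+1}=0$, let $(\bm v_j^0,\eta_j)$ solve \eqref{eq:equil}
with $h=\varrho^\alpha\eta_{j+1}$. Let $\bm v_j=\bm v_j^0+\bm w_j$, where
$\bm w_j$ is even, has sum zero, and lies in a sufficiently small fixed ball.
We claim that the numbers $g_{j,l}$ can be chosen such that
\begin{equation}\label{eq:prescribe}
(\bm G_j+\varrho^\alpha\eta_{j+1}\bm I)\bm v_j=\eta_j\bm 1 .
\end{equation}
Both sides are even, so only the rows $i\le m$ matter. Change $l^\alpha$ by
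$\delta_l$ for $m\le l<p$. This adds $\sum_{l=m}^{p-i}\delta_l(\bm v_j)_{i+l}$
to row $i$. The resulting system for the $\delta_l$ is triangular, with
diagonal $(\bm v_j)_p\gtrsim1$ and right-hand side $\Ocal(\|\bm w_j\|_2)$. Its
solution satisfies $|\delta_l|\le\varepsilon$ if the ball is small enough,
which proves the claim.

By \eqref{eq:prescribe} and backward induction, the vector
$\bm u=\bm v_2\otimes\dots\otimes\bm v_n$ satisfies $\bm 1^\tp\bm u=1$ and
$\bm D_2\bm u=\varrho^{2\alpha}\eta_2\bm 1$. We keep $\bm G_1=\bm G$. Then,
\[
\bm K=\bm I_p\otimes\bm A+\bm T\otimes\bm 1\bm 1^\tp,
\]
where
\[
\bm A=c_0\bm 1\bm 1^\tp-\bm D_2,\qquad
\bm T=c_0(\bm 1\bm 1^\tp-\bm I_p)-\varrho^\alpha\bm G .
\]
Here, $\bm A\bm u=\omega\bm 1$ with $\omega=c_0-\varrho^{2\alpha}\eta_2$. The
matrices $\bm A$ and
$\bm Z:=\omega\bm I+\bm T=(\bm I_p\otimes\bm u)^\tp\bm K(\bm I_p\otimes\bm u)$
are positive definite. Multiplication verifies
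\[
\bm K^{-1}=\bm I_p\otimes\bm A^{-1}
+(\bm Z^{-1}-\omega^{-1}\bm I)\otimes\bm u\bm u^\tp .
\]
The matrix $\bm Z$ does not depend on the $\bm w_j$. It is bounded and has the
off-diagonal entry $c_0-\varrho^\alpha>0$. The identity
$[\bm Z,\bm\Delta]=-\bm Z[\bm Z^{-1},\bm\Delta]\bm Z$ for diagonal $\bm\Delta$
shows that $\bm Z^{-1}$ has an off-diagonal entry $z$ with $|z|\gtrsim1$. Thus,
one fixed block of $\bm K^{-1}$ equals
\begin{equation}\label{eq:block}
z\,(\bm v_2\bm v_2^\tp)\otimes\dots\otimes(\bm v_n\bm v_n^\tp).
\end{equation}

\emph{Step 4: Counting.} The even vectors with sum zero form a space of
dimension $m-1$. In the small ball, choose $m'=m(m+1)/2\ge p^2/8$ points
$\bm w$ which are unisolvent for quadratic polynomials on this space. The $m'$
matrices $(\bm v_j^0+\bm w)(\bm v_j^0+\bm w)^\tp$ are then linearly
independent. By compactness, the matrix which has them as columns has smallest
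singular value at least some $\sigma>0$, independently of $j$ and $n$.

Let $\bm w_2,\dots,\bm w_n$ run through these points independently. We obtain
$k=(m')^{n-1}$ blocks \eqref{eq:block}, which form the columns of a matrix with
smallest singular value at least $|z|\sigma^{n-1}$. By the Eckart--Young
theorem, any space of dimension at most $k/2$ has distance at least
$|z|\sigma^{n-1}/\sqrt2$ from one of them. For large $n$, we have
$N^{2-\gamma}\le k/2$, since $p^\gamma>8$. Moreover,
$|z|\sigma^{n-1}/\sqrt2\ge N^{-M}$ for a fixed $M$. Restricting $\mathcal V$ to
the block in question completes the proof.
\end{proof}

\section{Conclusion}
A sparse, kernel independent algebra of the kind proposed in \cite{HMSS} exists
for classical pseudodifferential kernels on all data sets with algebraically
bounded separation. It requires additional vanishing moments that are
determined by the points. In return, it is accurate to infinite order, needs no
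regularization, and has almost linear cost, including inversion. For the full
H\"ormander class, no such algebra exists.

The result is asymptotic. The list in the proof of Theorem~\ref{thm:main}
anticipates all formulas at once, and the resulting constants are far too large
for computations. In practice, one would use only the type and the parameters
of the model at hand. We do not treat indefinite shifts or rounding errors.
Theorem~\ref{thm:lower} concerns unregularized inverses on Cantor-type sets,
and we do not know whether it extends to quasi-uniform data.

\appendix
\section{Pseudodifferential operators}\label{app}
We use the following facts for $a\in S^r$, see \cite[Section 18.1]{Hor} and
\cite[Chapter II]{Tay}. Each constant depends on finitely many seminorms of
$a$, and in (P3) on the assumed lower bound. The constants are locally uniform
in $r$ and $s$.
\begin{enumerate}
\item[(P1)] The operator $\Op(a)$ and its adjoint are bounded from
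$H^s(\Rbb^d)$ to $H^{s-r}(\Rbb^d)$ for all $s\in\Rbb$.
\item[(P2)] There holds $[x_l,\Op(a)]=\mathrm i\Op(\partial_{\xi_l}a)$.
\item[(P3)] If $\re a\gtrsim\langle\bm\xi\rangle^r$ for large $\bm\xi$, then
G{\aa}rding's inequality
\[
\re\langle\Op(a)u,u\rangle\ge c\|u\|_{H^{r/2}}^2-c'\|u\|_{H^{(r-1)/2}}^2
\]
holds with $c>0$.
\item[(P4)] If $r<-d$, then
$|\partial_{\bm x}^{\bm\alpha}\partial_{\bm y}^{\bm\beta}
\kappa_a(\bm x,\bm y)|\lesssim\|\bm x-\bm y\|_2^{-|\bm\alpha|-|\bm\beta|}$
for distinct $\bm x,\bm y\in\overline\Omega$ and all $\bm\alpha,\bm\beta$.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{ABCR} B.~Alpert, G.~Beylkin, R.~Coifman, and V.~Rokhlin.
Wavelet-like bases for the fast solution of second-kind integral equations.
\emph{SIAM J. Sci. Comput.}, 14, 1993.
\bibitem{AFM} N.~Angleitner, M.~Faustmann, and J.~M. Melenk.
$\Hcal$-inverses for RBF interpolation. arXiv:2109.05763.
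\bibitem{BM} P.~Balazs and M.~Multerer. Construction of generalized samplets in
Banach spaces. Preprint, 2024.
\bibitem{Beals} R.~Beals. Characterization of pseudodifferential operators and
applications. \emph{Duke Math. J.}, 44, 1977.
\bibitem{BH} M.~Bebendorf and W.~Hackbusch. Existence of $\Hcal$-matrix
approximants to the inverse FE-matrix of elliptic operators with
$L^\infty$-coefficients. \emph{Numer. Math.}, 95, 2003.
\bibitem{Boe} S.~B\"orm. \emph{Efficient Numerical Methods for Non-local
Operators}. EMS, 2010.
\bibitem{CCS} A.~Chkifa, A.~Cohen, and Ch.~Schwab. High-dimensional adaptive
sparse polynomial interpolation and applications to parametric PDEs.
\emph{Found. Comput. Math.}, 14, 2014.
\bibitem{CD} A.~Cohen and R.~DeVore. Kolmogorov widths under holomorphic
mappings. \emph{IMA J. Numer. Anal.}, 36, 2016.
\bibitem{CM} R.~Coifman and M.~Maggioni. Diffusion wavelets.
\emph{Appl. Comput. Harmon. Anal.}, 21, 2006.
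\bibitem{GH} L.~Grasedyck and W.~Hackbusch. Construction and arithmetics of
$\Hcal$-matrices. \emph{Computing}, 70, 2003.
\bibitem{HKT} W.~Hackbusch, B.~Khoromskij, and E.~Tyrtyshnikov. Approximate
iterations for structured matrices. \emph{Numer. Math.}, 109, 2008.
\bibitem{HKM} H.~Harbrecht, R.~Kempf, and M.~Multerer. On quasi-localized dual
pairs in reproducing kernel Hilbert spaces. arXiv:2408.11389.
\bibitem{HM} H.~Harbrecht and M.~Multerer. Samplets: A new paradigm for data
compression. arXiv:2107.03337.
\bibitem{HM25} H.~Harbrecht and M.~Multerer. Samplets: Wavelet concepts for
scattered data. arXiv:2503.17487.
\bibitem{HMSS} H.~Harbrecht, M.~Multerer, O.~Schenk, and Ch.~Schwab.
Multiresolution kernel matrix algebra. arXiv:2211.11681.
\bibitem{Hor} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential
Operators III}. Springer, 1985.
\bibitem{Mel} R.~Melrose. \emph{Geometric Scattering Theory}. Cambridge
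University Press, 1995.
\bibitem{SSO} F.~Sch\"afer, T.~J. Sullivan, and H.~Owhadi. Compression,
inversion, and approximate PCA of dense kernel matrices at near-linear
computational complexity. arXiv:1706.02205.
\bibitem{TW} J.~Tausch and J.~White. Multiscale bases for the sparse
representation of boundary integral operators on complex geometry.
\emph{SIAM J. Sci. Comput.}, 24, 2003.
\bibitem{Tay} M.~Taylor. \emph{Pseudodifferential Operators}. Princeton
University Press, 1981.
\bibitem{Wen} H.~Wendland. \emph{Scattered Data Approximation}. Cambridge
University Press, 2005.
\end{thebibliography}
\end{document}
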